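# Denoising Score Matching Is a Gaussian Mechanism: Precise Privacy Curves and a Reconstruction Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the weights of a random features diffusion model reveal about one training point. The score has $p$ features and is trained by Denoising Score Matching (DSM) on $n$ points in dimension $d$, with $m$ noise samples per point. We prove that the Monte Carlo error of these noise samples acts as a Gaussian mechanism. For the sine activation, $p\propto d$ and $mpd\le n$, the unmodified DSM minimizer is $(\varepsilon,\delta)$-differentially private with $\varepsilon=O(\sqrt{mpd\log(1/\delta)/n})$, for any polynomially small $\delta$. This holds for all datasets, without clipping or added noise. For Gaussian data and $d\ll p\le d^{1+o(1)}$, we compute the limiting privacy curve exactly. We also compute how accurately an adversary who knows the other points can reconstruct the remaining one. This accuracy is zero below an explicit critical value of $mp/n$ and jumps above it. The transition lies inside the generalization phase, where the test error vanishes for every $m$.

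## 1 INTRODUCTION

Diffusion models are often trained on data that should not be disclosed, and their weights are often published. Training images have been extracted from such models (Carlini et al., 2023). The standard remedy is to clip the gradients and add Gaussian noise to them (Dockhorn et al., 2023). Yet the unmodified training method, Denoising Score Matching (DSM), already draws Gaussian noise for every example. Does this noise protect the data?

George, Veiga and Macris (2025) introduced a solvable model in which the number $m$ of noise samples per data point is an explicit parameter. Motivated by privacy, they located a crossover from generalization to memorization where the number of features $p$ reaches the number of data points $n$. For $p<n$, they found that a larger $m$ improves generalization. Their evidence consists of test and train errors. These are averages, and they cannot exclude that the weights encode an individual point.

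We study the law of the trained weights in the same model. It is not evident that the noise hides anything, since a single training pair determines its data point exactly. We show that it does, and that $m$ is the privacy budget.

### 1.1 Main Contributions

We consider an adversary who sees the exact weights and knows all training points but one.

- We prove that DSM with sine features is differentially private on arbitrary, even unbounded, datasets (Theorem 3.2).
- For Gaussian data, we compute the optimal power of a test between two values of the unknown point. It equals that of a Gaussian mechanism with an explicit parameter (Theorem 3.4).
- We compute the optimal reconstruction accuracy and show that it has a first-order transition at $mp/n=\alpha_c$ (Theorem 3.5).
- We show that a spectral method reconstructs the point once $mp/n$ is polynomially large (Proposition 3.6).

Under the hypotheses of Section 3, the generalization phase thus splits as follows.

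| Noise samples per point | What the weights reveal about one point |
|---|---|
| $m\ll n/(pd)$ | No test beats guessing |
| $m\asymp n/(pd)$ | Tests follow an explicit Gaussian curve |
| $m<\alpha_c\,n/p$ | No estimator correlates with the point |
| $m>\alpha_c\,n/p$ | Reconstruction with squared correlation $q_*>0$ |

### 1.2 Related Works

**Generalization and memorization.** The learning curves of George et al. (2025) were extended to all finite $m$ by Urfin et al. (2026), who found an interpolation peak at $p\approx nm$. Bonnaire et al. (2025) studied early stopping, and Latourelle-Vigeant et al. (2026) described the samples of kernel models. These works concern losses and samples. They do not bound what can be inferred from the weights.

**Privacy and reconstruction.** Known private score estimators modify the training (Dockhorn et al., 2023; Gao et al., 2026). Other guarantees rely on the randomness of sampling and protect generated outputs (Lin et al., 2021; Cheng et al., 2026). Privacy from an algorithm's own randomness is known for random projections (Blocki et al., 2012) and posterior sampling (Wang et al., 2015). To our knowledge, it was not known for DSM. Our mechanism resembles objective perturbation (Chaudhuri et al., 2011), except that the perturbation is non-Gaussian, depends on the data, and also enters the Hessian. Our adversary is that of Balle et al. (2022). Reconstruction in supervised random features models was studied by Iurada et al. (2025).

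### 1.3 Our Techniques

**Moving the noise.** We reproduce the effect of one data point by moving the noise samples of the others. The motion is built from the Malliavin–Stein field of Nourdin and Peccati (2009), in the spirit of the Fisher information bounds of Nourdin and Nualart (2016). Our estimates hold direction by direction, so they need no central limit theorem for all $pd$ weights jointly.

**Rounding frequencies.** Worst-case privacy requires that no dataset can silence the noise in any direction. We prove this with polynomial test functions that round Fourier frequencies.

**Interpolation.** Reconstruction reduces to a mixed spiked tensor model. Formulas of the resulting type are known for pure tensors (Lesieur et al., 2017; Jagannath et al., 2020). We adapt the argument of El Alaoui and Krzakala (2018).

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $D_l$ for column $l$ of $D$. The standard normal distribution function is $\Phi$. We set
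$$\psi_p=p/d,\qquad \tau=mpd/n,\qquad R(x,x')=\frac{x\cdot x'}{|x||x'|}.$$

## 2 PRELIMINARIES

### 2.1 Diffusion Models

At time $t$, the forward process maps $x\sim P_0$ to $a_tx+\sqrt{h_t}z$, where $a_t=e^{-t}$, $h_t=1-a_t^2$ and $z\sim\mathcal N(0,I_d)$. DSM estimates the score of the resulting law by regressing $-z/\sqrt{h_t}$ on the noisy point. The sampler uses only the estimated scores.

### 2.2 Random Features Model

Let $W\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries and rows $w_l$. The score is modeled by $A\phi(y)/\sqrt p$, where $\phi(y)=\varrho(Wy)$. Given $x_1,\dots,x_n$, draw independent $z_{ij}\sim\mathcal N(0,I_d)$. As in George et al. (2025), $\hat A_t$ minimizes
$$
\frac1{dnm}\sum_{i=1}^n\sum_{j=1}^m\Big|\sqrt{h_t}\frac{A}{\sqrt p}\phi\big(a_tx_i+\sqrt{h_t}z_{ij}\big)+z_{ij}\Big|^2+\frac{h_t\lambda}{dp}\|A\|_F^2 .
$$
Different times use independent networks and independent noise.

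### 2.3 Privacy and Memorization

The matrix $W$ and all hyperparameters are public. The noise samples $z_{ij}$ are not. Training is *$(\varepsilon,\delta)$-differentially private* if
$$\mathbb P_X(\hat A_t\in E)\le e^\varepsilon\,\mathbb P_{X'}(\hat A_t\in E)+\delta$$
for all Borel sets $E$ and all datasets $X,X'$ that differ in one point.

Given $W,x_1,\dots,x_{n-1}$, let $\mathsf P_x$ be the law of $\hat A_t$ when $x_n=x$. An *estimator* is a unit vector $\hat x$ computed, possibly at random, from $\hat A_t,W,x_1,\dots,x_{n-1}$. We measure memorization by $R(\hat x,x_n)^2$. The square is needed because $\mathsf P_x=\mathsf P_{-x}$ for odd $\varrho$.

## 3 MAIN RESULTS

The following assumption holds throughout.

**Assumption 3.1.** The parameters $t,\lambda>0$ are fixed. The activation $\varrho$ is odd and smooth, it and all its derivatives are bounded, and $\mu_1=\mathbb E[g\varrho(g)]\neq0$ for $g\sim\mathcal N(0,1)$. As $d\to\infty$, we have $p=d^{1+o(1)}$, $n\ge d^{1+c}$ for some $c>0$, and $n,m\le d^{O(1)}$.

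Sine, tanh and the centered sigmoid are admissible.

### 3.1 Few Noise Samples per Data Sample

**Theorem 3.2.** *Let $\varrho=\sin$, let $\psi_p$ have a limit in $(0,\infty)$, and let $mpd\le n$. Fix $k$. With probability tending to one over $W$, training is $(\varepsilon,\delta)$-differentially private on $(\mathbb R^d)^n$ for every $\delta\in[n^{-k},1/2]$, with*
$$\varepsilon=C\sqrt{\frac{mpd}{n}\log\frac1\delta}.$$
*The constant $C$ depends only on $t$, $\lambda$ and $\lim\psi_p$.*

The proof is in Appendix B. For exact constants we turn to Gaussian data.

**Assumption 3.3.** The data are i.i.d. $\mathcal N(0,I_d)$, and $\psi_p\to\infty$, however slowly.

Let $c_*(\gamma)=\mathbb E[\varrho(g)\varrho(g')]-\mu_1^2\gamma$ for standard Gaussians $g,g'$ with correlation $\gamma$. Put $v^2=c_*(1)$ and $v_0^2=c_*(a_t^2)$, which also appear in the learning curves of George et al. (2025). Define
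$$\xi(q)=\frac{h_t\,q\,c_*(a_t^2q)}{v^2-h_tv_0^2}.$$
This is a nonzero even power series with nonnegative coefficients, and $\xi(q)=O(q^4)$ at zero.

**Theorem 3.4.** *Suppose Assumption 3.3 holds and $\tau=O(1)$. Fix $\beta\in(0,1)$. With probability tending to one over $W,x_1,\dots,x_{n-1}$, uniformly over $|x|=|x'|=\sqrt d$, the most powerful level-$\beta$ test of $\mathsf P_x$ against $\mathsf P_{x'}$ has power*
$$\Phi\big(\Phi^{-1}(\beta)+\mu\big)+o(1),\qquad \mu^2=\frac{2mpd}{n}\Big(\xi(1)-\xi\big(R(x,x')\big)\Big).$$

The proof is in Appendix C. This is the curve of $\mu$-Gaussian differential privacy (Dong et al., 2022), so $mpd/n$ is the true scale of the privacy loss. The factor $\xi(1)$ vanishes as $t\to0$ and as $t\to\infty$. Intermediate noise levels therefore leak the most.

### 3.2 Many Noise Samples per Data Sample

For $\alpha\ge0$, define
$$q_*(\alpha)=\operatorname*{arg\,max}_{0\le q<1}\big\{\alpha\xi(q)+q+\log(1-q)\big\},\qquad \alpha_c=\min_{0<q<1}\frac{-q-\log(1-q)}{\xi(q)}.$$
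The maximum is convex in $\alpha$, so the maximizer is unique for all but countably many $\alpha$. It is zero for $\alpha<\alpha_c$ and tends to one as $\alpha\to\infty$. It jumps at $\alpha_c$, because the ratio defining $\alpha_c$ diverges at both endpoints.

**Theorem 3.5.** *Suppose Assumption 3.3 holds, $nm\ge d^{2+c}$ for some $c>0$, and $mp/n\to\alpha\in[0,\infty)$ with $q_*(\alpha)$ unique. Then every estimator satisfies*
$$R(\hat x,x_n)^2\le q_*(\alpha)+o_{\mathbb P}(1),$$
*and some estimator attains equality.*

For example, $\varrho=\sin$ and $a_t^2=3/4$ give $\alpha_c\approx17$, where $q_*$ jumps from $0$ to about $0.8$. The order of the threshold does not need the condition on $nm$.

**Proposition 3.6.** *Suppose Assumption 3.3 holds, and fix $c>0$.*

1. *If $mp/n\le d^{-c}$, then $R(\hat x,x_n)^2\to0$ in probability for every estimator.*
2. *If $mp/n\ge d^{c}$, then a polynomial-time spectral estimator has $R(\hat x,x_n)^2\to1$ in probability.*

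Both results are proved in Appendix D.

**Remark 3.7.** Under Assumption 3.3, the test error $\frac1d\mathbb E_y|\hat A_t\phi(y)/\sqrt p+y|^2$ tends to zero for every $m$ (Appendix C). The limiting learning curve is thus the same on both sides of the transition.

**Remark 3.8.** The guarantees of Theorem 3.2 for networks at several times combine by the usual composition theorems (Dwork and Roth, 2014). They then cover any number of generated samples.

## 4 DISCUSSION AND FUTURE WORK

Earlier work found two scales in this model: the test error rises at $p\approx n$, and interpolation occurs at $p\approx nm$. Reconstruction by an informed adversary starts at a third scale, $p\approx n/m$. Reducing the Monte Carlo error of DSM therefore costs privacy even when the model generalizes.

Our results concern the exact minimizer, a frozen first layer of nearly linear width, and $n\ge d^{1+c}$. They give no guarantee for deep networks trained by stochastic gradients. The worst-case guarantee uses that the sine never saturates. We do not know whether $\alpha_c$ can be reached in polynomial time.

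# Supplementary Materials

## A DSM AS A GAUSSIAN MECHANISM

We drop the subscript $t$. We write $X\prec b$ if $\|X\|_{L^r}\le d^{o(1)}b$ for every fixed $r$, uniformly in the quantities held fixed. This relation is preserved by products and by maxima of polynomially many terms. A term is *negligible* if it is $\prec d^{-k}$ for every $k$. Derivatives are linear maps between Euclidean spaces, with the Frobenius inner product on matrices.

We use two standard results.

*Matrix Bernstein* (Tropp, 2015, with truncation). Consider polynomially many independent matrices $X_\nu$ of polynomial size. If $\|X_\nu\|\prec b$ and $\|\sum\mathbb EX_\nu X_\nu^T\|+\|\sum\mathbb EX_\nu^TX_\nu\|\prec s^2$, then $\|\sum(X_\nu-\mathbb EX_\nu)\|\prec s+b$.

*Gaussian divergence* (Nualart, 2006, Sections 1.3 and 1.5). For a standard Gaussian vector $Z$ and a vector field $u$, let $\nabla^*u=Z\cdot u-\operatorname{div}u$. Then
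$$\mathbb E[\nabla f\cdot u]=\mathbb E[f\,\nabla^*u],\qquad \mathbb E(\nabla^*u)^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}\big[(\nabla u)^2\big].\tag{1}$$
Meyer's inequality gives $\|\nabla^*u\|_{L^r}\le C_r\big\||u|+\|\nabla u\|_F\big\|_{L^r}$ for $1<r<\infty$, with $C_r$ independent of the dimension.

With probability tending to one,
$$\|W\|\le2(1+\sqrt{\psi_p}),\qquad \max_{l,l'}|w_l\cdot w_{l'}-\mathbf 1_{l=l'}|\le d^{-1/2}\log d.\tag{2}$$
In this appendix we fix such a $W$ and arbitrary points $x_1,\dots,x_n$.

### A.1 The minimizer

Let $M=nm$, $\eta=\sqrt{d/M}$, $\hat B=\sqrt{h/p}\,\hat A$ and $\phi_{ij}=\phi(ax_i+\sqrt hz_{ij})$. Note that $\eta$ is polynomially small. The index $\nu$ runs over the pairs $(i,j)$ with $i<n$, and $Z=(z_\nu)$. Define
$$\bar H=\sum_\nu\mathbb E\phi_\nu\phi_\nu^T+M\lambda I,\qquad B_*=-\sum_\nu\mathbb E[z_\nu\phi_\nu^T]\,\bar H^{-1}.$$
For every pair $(i,j)$, put $r_{ij}=B_*\phi_{ij}+z_{ij}$, $\varphi_{ij}=\bar H^{-1/2}\phi_{ij}$ and $g_{ij}=r_{ij}\varphi_{ij}^T$. Set
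$$\Xi=\sum_\nu(g_\nu-\mathbb Eg_\nu),\qquad H=\sum_\nu\varphi_\nu\varphi_\nu^T+M\lambda\bar H^{-1},\qquad\theta=\sum_jg_{nj},\qquad\Theta=\sum_j\varphi_{nj}\varphi_{nj}^T.$$
The normal equations read
$$Y:=(B_*-\hat B)\bar H^{1/2}=(\Xi+\theta)G,\qquad G=(H+\Theta)^{-1}.\tag{3}$$
The bijection $\hat A\mapsto Y$ does not depend on $x_n$, so we may assume that the adversary observes $Y$.

Let $\Sigma$ be the covariance operator of $\Xi$ on $\mathbb R^{d\times p}$. For a unit vector $e$, the vector $B_*^Te$ minimizes $\sum_\nu\mathbb E(b\cdot\phi_\nu+e\cdot z_\nu)^2+M\lambda|b|^2$. Comparing with $b=0$, and using $\mathbb EH=I$, we get
$$\|B_*\|\le\lambda^{-1/2},\qquad\sum_\nu\mathbb Er_\nu r_\nu^T\preceq MI,\qquad\sum_\nu\mathbb E\varphi_\nu\varphi_\nu^T\preceq I.\tag{4}$$

**Lemma A.1.** *Derivatives are taken in $Z$.*

1. *For $|u|=\|D\|_F=1$, each of $\|\nabla g_\nu\|$, $\|\nabla^2g_\nu[u,\cdot]\|_F$ and $\|\nabla^2\langle D,g_\nu\rangle\|_F$ is at most $d^{o(1)}\eta(1+|z_\nu|/\sqrt d)$.*
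2. *The norms $\|\sum_\nu\mathbb E\nabla g_\nu\nabla g_\nu^T\|$, $\|\Sigma\|$ and $\|\nabla\Xi\|$ are $\prec1$. Moreover,*
$$\|\Xi\|\prec\sqrt d,\quad\|H-I\|\prec\eta,\quad\|\nabla H\|\prec M^{-1/2},\quad\sup_{|u|=1}\|\nabla^2H[u,\cdot]\|_F\prec\eta M^{-1/2}.$$
3. *If $D$ is deterministic and $\|D\|_F\prec1$, then $\log\mathbb Ee^{\langle D,\Xi\rangle}=(\frac12+o(1))\langle D,\Sigma D\rangle$, up to a negligible term.*

*Proof.* Deterministically, $|\phi|\prec\sqrt d$ and $\|\nabla\phi\|\prec1$. Contracting any one index of the tensor $\nabla^2\phi=h\sum_l\varrho''\,e_l\otimes w_l\otimes w_l$ with a unit vector gives a matrix of Frobenius norm $\prec1$. The same bounds hold for $\sqrt M\varphi$ and $r-z$. The product rule gives part 1. Applied to $\varphi\varphi^T$, it gives the bound on $\nabla^2H$.

Matrix Bernstein and (4) give $\|\Xi\|\prec\sqrt d$, $\|H-I\|\prec\eta$ and $\|\sum r_\nu r_\nu^T\|\prec M$. The inequality
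$$|\nabla\langle D,g_\nu\rangle|^2\le d^{o(1)}\big(|D\varphi_\nu|^2+|D^Tr_\nu|^2/M\big)$$
and the Poincaré inequality then bound the first three norms in part 2. Also $\|\nabla H[u]\|_F\le2\|H\|^{1/2}(\sum_\nu|\nabla\varphi_\nu u_\nu|^2)^{1/2}$, which bounds $\nabla H$.

For part 3, let $s_\nu=\langle D,g_\nu-\mathbb Eg_\nu\rangle$. The Maurey–Pisier inequality $\mathbb Ee^{bs_\nu}\le\mathbb Ee^{\pi^2b^2|\nabla s_\nu|^2/8}$ and part 1 give $\mathbb Ee^{|s_\nu|/\sqrt\eta}=O(1)$. Hence the event $|s_\nu|>\eta^{1/4}$ contributes negligibly. Expand $e^{s_\nu}$ to second order on its complement and use independence. ∎

### A.2 Moving the noise

For the rest of this appendix, assume $mp=O(n)$ and
$$\Sigma\succeq c_0I\quad\text{for a constant }c_0>0.\tag{N}$$
Write $\langle\cdot,\cdot\rangle_*=\langle\cdot,\Sigma^{-1}\cdot\rangle$, with norm $|\cdot|_*$. We fix the noise of the last point, subject to $\max_j|z_{nj}|\le2\sqrt d$. This condition fails with negligible probability. Under it,
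$$\|\theta\|_F\prec\sqrt\tau,\qquad\sqrt d\,\|\Theta\|_F\prec\eta\sqrt\tau.\tag{5}$$
Since $\tau=O(d)$, and $\|G\|=O(p)$ always, we have $\|Y\|\prec\sqrt d$ and $\|G-I\|\prec\eta$. Differentiating (3) gives $\nabla Y[u]=\mathcal J[u]\,G$, where $\mathcal J[u]=\nabla\Xi[u]-Y\nabla H[u]$. Hence
$$\|\mathcal J-\nabla\Xi\|+\|\nabla Y-\nabla\Xi\|\prec\eta.\tag{6}$$
These bounds remain valid for $(s\theta,s\Theta)$ with $s\in[0,1]$.

**Lemma A.2.** *There is a smooth cutoff $\kappa\in[0,1]$ for which $1-\kappa$ and the first derivatives of $\kappa$ in $Z,\theta,\Theta$ are negligible, and which has the following property. Let $b\ge d^{-O(1)}$ and let $\Psi_0$ be deterministic. Let $\Psi$ be a smooth random matrix with*
$$\|\Psi_0\|_F\prec b,\qquad\|\Psi-\Psi_0\|_F+\|\nabla\Psi\|_F\prec\eta b.$$
*Then there is a field $u$ with $\mathcal J[u]=\Psi$ on the support of $\kappa$, such that $\kappa|u|\prec b$ and*
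$$\nabla^*(\kappa u)-\langle\Psi_0,\Xi\rangle_*\prec\eta b.$$

*Proof.* Let $(T_s)$ be the Ornstein–Uhlenbeck semigroup. Define
$$K_\nu D=\int_0^\infty e^{-s}\,T_s\nabla\langle D,g_\nu\rangle\,ds,\qquad\mathcal KD=(K_\nu D)_\nu.$$
For deterministic $D$, this is a gradient field with $\nabla^*(\mathcal KD)=\langle D,\Xi\rangle$. By (1),
$$\mathbb E[\nabla\Xi\,\mathcal K]=\Sigma,\qquad\sum_\nu\mathbb E\big(|K_\nu D|^2+\|\nabla K_\nu D\|_F^2\big)=\langle D,\Sigma D\rangle.$$
By Lemma A.1, each quadratic form in the last sum has norm $\prec\eta^2$, and so does each $\nabla g_\nu K_\nu$. Both variance parameters of $\sum_\nu\nabla g_\nu K_\nu$ are $\prec\eta^2$. Matrix Bernstein and (6) give, for $\Gamma=\mathcal J\mathcal K$,
$$\|\mathcal K\|+\sup_{\|D\|_F=1}\|(\nabla\mathcal K)D\|_F\prec1,\qquad\|\Gamma-\Sigma\|\prec\eta.\tag{7}$$

Next we differentiate $\Gamma$. With $u$ held fixed, the derivative of $\mathcal J[u]$ is
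$$\nabla^2\Xi[u,\cdot]-Y\,\nabla^2H[u,\cdot]-\nabla Y[\cdot]\,\nabla H[u].$$
For any matrix $N$,
$$\|\nabla Y[\cdot]\,N\|_F\le\sqrt d\,\|\nabla Y\|\,\|N\|_F.\tag{8}$$
So all three terms have Frobenius norm $\prec\eta|u|$, simultaneously in $u$. The matrix $(\nabla\mathcal K)D$ is block diagonal, and therefore
$$\|\mathcal J(\nabla\mathcal K)D\|_F\le\big(\max_\nu\|\nabla g_\nu\|+\|\mathcal J-\nabla\Xi\|\big)\|(\nabla\mathcal K)D\|_F.$$
Together these bounds give
$$\sup_{\|D\|_F=1}\|(\nabla\Gamma)D\|_F\prec\eta.\tag{9}$$

Let $\Delta=\Sigma^{-1}\Gamma-I$, and fix $j$ with $pd\,\eta^{2j}\le1/d$. Take $\kappa$ to be a smooth function of $\operatorname{tr}(\Delta^T\Delta)^j$ that equals one near zero and vanishes beyond $4^{-j}$. On its support, $\|\Gamma^{-1}\|\le2/c_0$. Outside an event of negligible probability, $\kappa$ is locally equal to one. Its derivatives are bounded by polynomials in $d$ and $|Z|$, so they are negligible.

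Put $D=\Gamma^{-1}\Psi$, $u=\mathcal KD$ and $\tilde D=\kappa D-\Sigma^{-1}\Psi_0$. Since $\nabla D=\Gamma^{-1}(\nabla\Psi-(\nabla\Gamma)D)$, the bounds (7) and (9) give $\|\tilde D\|_F+\|\nabla\tilde D\|_F\prec\eta b$. The difference to be estimated is $\nabla^*(\mathcal K\tilde D)$. Meyer's inequality and (7) bound it as claimed. ∎

Along a path $(\theta_s,\Theta_s)$ we have $\dot Y=\Psi G$, with $\Psi=\dot\theta-Y\dot\Theta$. By (8), the lemma applies to this $\Psi$, with $\Psi_0=\dot\theta$, whenever
$$\|\dot\theta\|_F\prec b,\qquad\sqrt d\,\|\dot\Theta\|_F\prec\eta b.\tag{10}$$
The resulting field satisfies $\nabla Y[u]=\dot Y$. Thus moving the noise along $u$ reproduces the change in the last point.

### A.3 Two Gaussian approximations

Let $Y_0=\Xi H^{-1}$ and $L_\theta=\exp(\langle\theta,\Xi\rangle_*-|\theta|_*^2/2)$.

**Lemma A.3.** *Suppose $\tau=O(1)$ and $\|\theta\|_F=O(\sqrt\tau)$. Uniformly over Borel sets $E$, and up to a negligible additive term,*
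$$\mathbb P(Y\in E)=e^{o(\sqrt\tau)}\,\mathbb E\big[L_\theta\mathbf 1_{Y_0\in E}\big].$$

*Proof.* Use the path $(s\theta,s\Theta)$. By (5), it satisfies (10) with $b=\sqrt\tau$. For smooth compactly supported $f$ with values in $[0,1]$, set
$$\pi(s)=\mathbb E[\kappa_sf(Y_s)L_{(1-s)\theta}],\qquad S=\langle\theta,\Xi\rangle_*.$$
Integration by parts gives $\pi'(s)=\mathbb E[f(Y_s)L_{(1-s)\theta}\Upsilon]$, where
$$\Upsilon=\dot\kappa+\big(\nabla^*(\kappa u)-\kappa S\big)-(1-s)\kappa\big(\nabla S\cdot u-|\theta|_*^2\big).$$
We have $\nabla S\cdot u=\langle\theta,\nabla\Xi[u]\rangle_*$ and $\mathcal J[u]=\theta-Y_s\Theta$. So (5), (6) and Lemma A.2 give $\Upsilon\prec\eta\sqrt\tau$.

By Lemma A.1, $L_{(1-s)\theta}$ is bounded in $L^2$. Hence the event $|\Upsilon|>\sqrt{\eta\tau}$ contributes negligibly, and $|\pi'|\le\sqrt{\eta\tau}\,\pi$ up to a negligible term. Gronwall's inequality compares $\pi(1)$ with $\pi(0)$. The bounds are uniform in $f$, so they extend to indicators. ∎

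**Lemma A.4.** *The law of $Y$ is within negligible total variation of a law $\pi$ with $\mathrm{KL}(\pi\,\|\,\mathcal N(\theta,\Sigma))\prec d^3/M$.*

*Proof.* Let $\pi$ be the law of $Y$ under the weight $\kappa^2/\mathbb E\kappa^2$. Let $\Psi_0$ be the coordinate matrix with index $\iota$, and put $\Psi=\Psi_0(H+\Theta)$. Then $\|\Psi-\Psi_0\|_F\prec\eta$ and $\|\nabla\Psi\|_F\le\sqrt p\,\|\nabla H\|\prec\eta$. Lemma A.2 gives $u$ with $\nabla Y[u]=\Psi_0$. Consequently
$$\mathbb E[\kappa^2\partial_\iota f(Y)]=\mathbb E[\kappa f(Y)\mathcal S_\iota],\qquad\mathcal S_\iota=\nabla^*(\kappa u)-\nabla\kappa\cdot u,$$
and $\mathcal S_\iota-(\Sigma^{-1}\Xi)_\iota\prec\eta$.

By Cauchy–Schwarz, the Fisher information of $\pi$ relative to $\mathcal N(\theta,\Sigma)$ is at most
$$\mathbb E\|\mathcal S-\kappa\Sigma^{-1}(Y-\theta)\|_F^2\,/\,\mathbb E\kappa^2 .$$
Since $\|Y-\theta-\Xi\|_F\le\sqrt d\,\|\Xi+\theta\|\|G-I\|\prec d\eta$, this is $\prec d^2\eta^2=d^3/M$. The Gaussian logarithmic Sobolev inequality and $\|\Sigma\|\prec1$ conclude the proof. ∎

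## B PROOF OF THEOREM 3.2

We first verify (N) for every dataset. Constants here depend on $t$, $\lambda$ and $\lim\psi_p$.

**Lemma B.1.** *Let $\varrho=\sin$, and assume (2) and $\|B\|\le\lambda^{-1/2}$. For $x\in\mathbb R^d$, put $\phi=\phi(ax+\sqrt hz)$ and $Q=(B\phi+z)\cdot D\phi$. For large $d$ and all $x$ and $D$,*
$$\operatorname{Var}_zQ\ge c\big(\mathbb E_z|D\phi|^2+\lambda\|D\|_F^2\big).$$

*Proof.* Write $\phi_l=\sin(b_l+\omega_l\cdot z)$ with $\omega_l=\sqrt hw_l$, and let $\bar\phi=\mathbb E\phi$. The frequencies of $Q$ lie in $\Omega=\{\pm\omega_l\}\cup\{\pm\omega_l\pm\omega_{l'}\}$.

To a complex polynomial $P(\omega)=\sum_{\mathbf k}P_{\mathbf k}\omega^{\mathbf k}$, associate $\tilde P(z)=\sum_{\mathbf k}(-i)^{|\mathbf k|}P_{\mathbf k}\mathrm{He}_{\mathbf k}(z)$. Then
$$\mathbb E[\tilde Pe^{i\omega\cdot z}]=P(\omega)e^{-|\omega|^2/2},\qquad\mathbb E[\tilde P\,z\,e^{i\omega\cdot z}]=-i(\nabla P-\omega P)e^{-|\omega|^2/2},$$
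and $\mathbb E|\tilde P|^2=\sum_{\mathbf k}\mathbf k!|P_{\mathbf k}|^2=:\|P\|^2$. We construct $P$ that nearly vanishes on $\Omega$ and has prescribed gradients there. Such a test function detects $z\cdot D\phi$ and nearly annihilates $B\phi\cdot D\phi$.

Choose fixed univariate polynomials with $\pi_1(j)=j$ and $\pi_2(j)=\mathbf 1_{j=1}$ for $j=-2,\dots,2$, whose first $40$ derivatives vanish at these five points. With $s_l(\omega)=\omega\cdot\omega_l/h$, define
$$f(\omega)=\omega-\sum_l\pi_1(s_l(\omega))\,\omega_l,\qquad P(\omega)=f(\omega)\cdot\Big(u_0+\sum_l\pi_2(s_l(\omega))\,u_l\Big),$$
where $u_0=iD\bar\phi$ and $u_l=-e^{-ib_l}D_l$. Put $N^2=|D\bar\phi|^2+\|D\|_F^2$.

If $\omega=\sum_ln_l\omega_l\in\Omega$, then $|s_l(\omega)-n_l|\le2d^{-1/2}\log d$ by (2). Hence $f=O(d^{-15})$ and $\nabla f=I+O(d^{-15})$ on $\Omega$. Up to $O(d^{-14}N)$, we thus have $P=0$ on $\Omega$, $\nabla P(\omega_l)=u_0+u_l$ and $\nabla P(-\omega_l)=u_0$. It follows that
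$$\mathbb E[\tilde PQ]=|D\bar\phi|^2+\frac12\sum_le^{-|\omega_l|^2/2}|D_l|^2+o(N^2),\qquad\mathbb E\tilde P=P(0)=0.$$

It remains to bound $\|P\|$. Neither $\pi_1$ nor $\pi_2$ has terms of degree at most $40$. By (2) and Gershgorin's theorem, the families $(\pi_1(s_l))_l$ and $(1,(\pi_2(s_l))_l)$ have Gram matrices of bounded norm. Since $\|W\|=O(1)$, so do the coordinates of $f$. In bounded degree, multiplication of polynomials is a bounded map on the Hilbert tensor product, being symmetrization up to factorials. Therefore $\|P\|\le CN$.

Cauchy–Schwarz now gives $\operatorname{Var}Q\ge cN^2$. Finally, $\mathbb E|D\phi|^2\le CN^2$ by the Poincaré inequality. ∎

*Proof of Theorem 3.2.* We may assume that the datasets differ in their last point. Summing Lemma B.1 over $\nu$, with $B=B_*$, gives
$$\operatorname{Var}\langle D\bar H^{1/2},\Xi\rangle\ge c_0\|D\bar H^{1/2}\|_F^2,$$
which is (N).

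Fix the noise of the last point as in Section A.2. Then $|r_{nj}|=O(\sqrt d)$ and $|\varphi_{nj}|=O(\sqrt{p/M})$, whatever the last point is. So the matrices $\theta,\theta'$ of the two datasets have Frobenius norm $O(\sqrt\tau)$.

Let $\varepsilon_0=C\sqrt{\tau\log(1/\delta)}$. Apply part 3 of Lemma A.1 to $D=\pm\sqrt{\log(1/\delta)/\tau}\,\Sigma^{-1}\theta$, and likewise for $\theta'$. By Chernoff's bound, $|\log L_\theta|$ and $|\log L_{\theta'}|$ are at most $\varepsilon_0$ outside an event of probability $c_1\delta^2$. Here $c_1$ can be made arbitrarily small by enlarging $C$. Since $L_\theta$ is bounded in $L^2$,
$$\mathbb E[L_\theta\mathbf 1_{Y_0\in E}]\le e^{2\varepsilon_0}\,\mathbb E[L_{\theta'}\mathbf 1_{Y_0\in E}]+\delta/4.$$
Apply Lemma A.3 to both sides, noting that $e^{\varepsilon_0}=d^{o(1)}$. Averaging over the noise of the last point gives $(3\varepsilon_0,\delta)$-differential privacy. ∎

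## C PROOF OF THEOREM 3.4

Let $\bar\theta_x$ be the mean of $\theta$ over $(z_{nj})_j$ when $x_n=x$. Constants here do not depend on $\psi_p$.

**Lemma C.1.** *Under Assumption 3.3, the following hold with probability tending to one. Condition (N) is satisfied, and $\|B_*\|=O(\psi_p^{-1/2})$. Uniformly over $x,x'$ with squared norms in $[d-d^{2/3},d+d^{2/3}]$,*
$$\langle\bar\theta_x,\bar\theta_{x'}\rangle_*=\tau\big(\xi(R(x,x'))+o(1)\big),$$
*and $\|\bar\theta_x-xb_x^T\|_F=o(\sqrt\tau)$ for some vector $b_x$.*

*Proof.* **Population quantities.** Let $x,z$ be independent standard Gaussian vectors and $y=ax+\sqrt hz$. Write $\phi(y)=\tilde Wy+\chi(y)$, where $\tilde W=\mathbb E[\phi y^T]$ has rows $(\mu_1+o(1))w_l$. With probability tending to one, all singular values of $\tilde W$ are of order $\sqrt{\psi_p}$. Each $\chi_l$ is an odd function of $w_l\cdot y$ of Hermite rank at least three.

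Let $\gamma_{ll'}=R(w_l,w_{l'})$. By (2), the Schur product theorem and Gershgorin's theorem,
$$\|(\gamma_{ll'}^k)\|=O(\psi_p)\quad(k=1,2),\qquad\|(\gamma_{ll'}^k)-I\|\le d^{-1/3}\quad(k\ge3).\tag{11}$$
Hence $\mathbb E\phi\phi^T=\tilde W\tilde W^T+v^2I+O(d^{-1/3})$. Define
$$B_0=-\sqrt h\,\big(\tilde W^T\tilde W+(v^2+\lambda)I\big)^{-1}\tilde W^T,\qquad E_0=B_0\tilde W+\sqrt hI.$$
Then $\|B_0\|=O(\psi_p^{-1/2})$, while $\|E_0\|$ and the column norms of $B_0$ are $O(1/\psi_p)$. Moreover,
$$B_0\phi+z=\zeta+e(y),\qquad\zeta=a^2z-a\sqrt hx,\qquad e(y)=E_0y+B_0\chi(y),$$
where $\zeta\sim\mathcal N(0,a^2I)$ is independent of $y$. Put
$$Q_D=(\zeta+e)\cdot D\phi,\qquad\bar\Sigma[D,D']=\mathbb E\operatorname{Cov}(Q_D,Q_{D'}\mid x).$$

Apply matrix Bernstein over the data to the conditional second moments of $(z,\phi)$, and to the forms $D\mapsto\operatorname{Var}(Q_D\mid x_i)$. These are positive semidefinite, with norms $\prec d$ and means of norm $\prec1$; for the forms, this follows from the Poincaré inequality. Since $n\ge d^{1+c}$, their averages have polynomially small deviations. In particular, $\|B_*-B_0\|$ and $\|\bar H/M-\mathbb E\phi\phi^T-\lambda I\|$ are polynomially small. The Poincaré inequality also bounds the effect of replacing $B_0$ by $B_*$, by $d^{o(1)}\|B_*-B_0\|\|D\|_F^2$. Thus, uniformly in $D$,
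$$M^{-1}\operatorname{Var}\langle D\bar H^{1/2},\Xi\rangle=\bar\Sigma[D,D]+o(\|D\|_F^2).\tag{12}$$

**Nondegeneracy.** We have $x=ay-\sqrt h\,\zeta/a$. Consider a function of $x$ in the Wiener chaos of order $k$. Its component of order $j$ in $\zeta$ carries the fraction $\binom kjh^ja^{2(k-j)}$ of its squared norm. For $k\ge2$, the components with $j\le1$ carry at most $1-h^2$.

The centered variable $Q_D-\mathbb EQ_D$ is even in $(x,z)$ and affine in $\zeta$. By duality, $\operatorname{Var}\mathbb E[Q_D\mid x]\le(1-h^2)\operatorname{Var}Q_D$. Therefore
$$\bar\Sigma[D,D]\ge h^2\operatorname{Var}Q_D\ge a^2h^2\,\mathbb E|D\phi|^2\ge c\,[D]^2,\tag{13}$$
where $[D]^2=\|D\|_F^2+\|D\tilde W\|_F^2$. Together with (12), this proves (N).

**The covariance.** Let $\bar\phi(x)=\mathbb E_z\phi(y)$ and $\bar\chi(x)=\mathbb E_z\chi(y)$. For $f=\chi$ or $f=\bar\chi$, the derivatives $f_l'$ have Hermite rank at least two. So $\mathbb Ef_l'f_{l'}'\prec1/d$ for $l\ne l'$, and (1) and (11) give
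$$\mathbb E(\nabla^*(Df))^2=\sum_l\mathbb Ef_l^2\,|D_l|^2+\sum_l\mathbb E(f_l')^2\,(w_l\cdot D_l)^2+o(\|D\|_F^2).\tag{14}$$
Here $\mathbb E\chi_l^2\to v^2$ and $\mathbb E\bar\chi_l^2\to v_0^2$.

The family $(\chi_l\chi_{l'})_{l<l'}$ has a Gram matrix of bounded norm. To see this, expand each entry in the correlations, which are at most $\gamma\prec d^{-1/2}$. Differentiating in one correlation differentiates two factors, and a factor $\chi_l$ needs three derivatives to have nonzero mean. So an entry is $O(\gamma^3)$ for pairs sharing one index and $O(\gamma^6)$ for disjoint pairs. Gershgorin's theorem applies.

Now write $e\cdot D\phi=y^TA_1y+y^TA_2\chi+\chi^TA_3\chi$, where
$$A_1=E_0D\tilde W,\qquad A_2=E_0D+\tilde W^TD^TB_0,\qquad A_3=B_0^TD.$$
Both $\|A_2\|_F$ and $\|A_3\|_F$ are $o([D])$. By (14) and the Gram bound, $\nabla^*(A_2\chi)$ and the off-diagonal part of $\chi^TA_3\chi$ are $o([D])$ in $L^2$. What remains of $e\cdot D\phi$ is
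$$y^TA_1y+\sum_l\big(w_l\cdot(A_2)_l\big)\chi_l'+\sum_l(A_3)_{ll}\chi_l^2.$$
By (11), its component in the chaoses of order at least four is $o([D])$. If $D\tilde W=0$, then $A_1=0$ and both coefficient vectors have norm $O(\|D\|_F/\psi_p)$. In that case its component of order two is also $o([D])$.

Conditioning on $x$ preserves each chaos. So $\bar\Sigma$ is the sum of two positive semidefinite forms, from order two and from orders at least four. The main term of the latter comes from $\zeta\cdot D\chi$, and
$$\mathbb E[\zeta\cdot D\chi\mid x]=-a\sqrt h\,\nabla^*(D\bar\chi).$$
Put $\sigma^2=a^2(v^2-hv_0^2)$. Suppose that
$$D\tilde W=0,\qquad\sum_l(w_l\cdot D_l)^2=o(\|D\|_F^2).\tag{15}$$
Then (13), the polarized form of (14), and Cauchy–Schwarz give, for all $D'$,
$$\bar\Sigma[D,D']=\sigma^2\langle D,D'\rangle+o(\|D\|_F)\,\bar\Sigma[D',D']^{1/2}.\tag{16}$$

**The signal.** From now on $x,x'$ are deterministic. The coordinates of $\bar\chi(x)$, $\chi(x)$ and $\tilde Wx$ are i.i.d. over $l$. Each is a Lipschitz function of $w_l\cdot x$ that vanishes at zero. Their normalized inner products therefore concentrate uniformly over $|x|,|x'|\le2\sqrt d$. Indeed, a net of mesh $\epsilon\sqrt d$ has $e^{O_\epsilon(d)}$ points, Bernstein's inequality fails with probability $e^{-c_\epsilon p}$, and (2) controls the approximation.

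Let $\Pi$ project onto the range of $\tilde W$. For $|x|^2,|x'|^2=d(1+o(1))$ we obtain
$$\bar\chi(x)\cdot\bar\chi(x')=p\big(c_*(a^2R(x,x'))+o(1)\big),\qquad|\Pi\bar\chi(x)|+|\Pi\chi(x)|=o(\sqrt p).\tag{17}$$
Since $B_0=B_0\Pi$, it follows that $|e(y)|=o(\sqrt d)$ when $|y|^2=d(1+o(1))$. For all $y$, we have $|e(y)|=O(|y|)$. Also $\|\mathbb E_z[z\phi^T]\|_F=O(\sqrt p)$. Hence, in Frobenius norm,
$$F_x:=\mathbb E_z[(B_*\phi+z)\phi^T]=-a\sqrt h\,x\bar\phi(x)^T+o(\sqrt{dp}).$$
As $\bar\theta_x=mF_x\bar H^{-1/2}$, this proves the last claim of the lemma.

Let $D^x=x\bar\chi(x)^T(I-\Pi)$, so that $\|D^x\|_F^2\asymp dp$. By (11) with $k=1,3$ and Cauchy–Schwarz, $\sum_l(w_l\cdot x)^4=O(\sqrt{\psi_p}\,d^2)=o(dp)$. With (17), this shows that $D^x$ satisfies (15).

The difference $x\bar\phi^T-D^x=x(\Pi\bar\phi)^T$ has inner product $O(d)\|D'\tilde W\|_F$ with any $D'$. Thus (13) and (16) give
$$\bar\Sigma^{-1}F_x=-a\sqrt h\,\sigma^{-2}D^x+o(\sqrt{dp})$$
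in the norm defined by $\bar\Sigma$. By (16) and (17),
$$\langle F_x,\bar\Sigma^{-1}F_{x'}\rangle=\frac{a^2h}{\sigma^2}\langle D^x,D^{x'}\rangle+o(dp)=dp\big(\xi(R(x,x'))+o(1)\big).$$
Multiply by $m^2/M$ and use (12). ∎

*Proof of Theorem 3.4.* Since $\|B_*\|=O(\psi_p^{-1/2})$, we have $\|\theta\|_F=O(\sqrt\tau)$ whenever $\max_j|z_{nj}|\le2\sqrt d$. Let $\bar L$ be the average of $L_\theta$ over this event. By Lemma A.3, $\mathsf P_x$ is within total variation $o(1)$ of the law of $Y_0$ weighted by $\bar L$.

For bounded $\theta,\theta'$, Lemma A.1 gives $\mathbb E[L_\theta L_{\theta'}]=e^{\langle\theta,\theta'\rangle_*+o(1)}$. By the Poincaré inequality, the covariance of $\theta$ has norm $\prec m\eta^2=d/n$. So for independent copies $\theta,\theta'$, both $\langle\theta,\theta'\rangle_*$ and $\langle\theta,\bar\theta_x\rangle_*$ equal $|\bar\theta_x|_*^2+o_{\mathbb P}(1)$. Expanding the square yields $\|\bar L-L_{\bar\theta_x}\|_{L^2}\to0$.

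It remains to compare the weights $L_{\bar\theta_x}$ and $L_{\bar\theta_{x'}}$. We may pass to a subsequence along which $\mu$ converges. If the limit is zero, the weights are asymptotically equal in $L^2$ and the claim follows.

Otherwise, note that their ratio is increasing in $S=\langle\bar\theta_{x'}-\bar\theta_x,\Xi\rangle_*$. By Lemmas A.1 and C.1, $S$ is asymptotically normal under both weights, with variance $\mu^2$ and means differing by $\mu^2$. The Neyman–Pearson lemma gives the stated power for an observer of $Z$. An observer of $Y_0$ can do no better.

By (6) and the Poincaré inequality, $S-\langle\bar\theta_{x'}-\bar\theta_x,Y_0\rangle_*$ has variance $\prec\eta^2$. The weights are bounded in $L^2$, so a linear test based on $Y_0$ attains the same power. ∎

*Proof of Remark 3.7.* By (3), $\|\hat B-B_*\|\prec\eta+d/n$ for every $m$. So $\|\hat B-B_0\|$ is polynomially small, and the test error is $\mathbb E|e(y)|^2/(hd)+o_{\mathbb P}(1)$. The first term is $O(1/\psi_p)$. ∎

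## D PROOFS OF THEOREM 3.5 AND PROPOSITION 3.6

We work on the event of Lemma C.1. In the *Gaussian model*, $x$ is uniform on the sphere of radius $\sqrt d$, and we observe $Y\sim\mathcal N(\bar\theta_x,\Sigma)$.

**Lemma D.1.** *Let $mp/n\to\alpha>0$, with $q_*=q_*(\alpha)$ unique. Let $x'$ be drawn from the posterior of the Gaussian model. For every $\epsilon>0$ there is $c>0$ such that, for large $d$,*
$$\mathbb P\big(\big||R(x,x')|-q_*\big|>\epsilon\big)\le e^{-cd}.$$

*Proof.* The posterior density is proportional to
$$\exp\big\{\mathcal H(x')-\tfrac12\operatorname{Var}\mathcal H(x')+K(x,x')\big\}.$$
Here $\mathcal H$ is a centered Gaussian process independent of $x$, with covariance $K=d(\alpha\xi(R)+o(1))$ uniformly. Let $\mathcal Z_I$ be the integral of this function over $R(x,x')\in I$, with respect to the prior, and let $\mathcal Z=\mathcal Z_{[-1,1]}$.

For $g\sim\mathcal N(0,I_d)$, Laplace's method on the sphere gives
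$$\frac1d\,\mathbb E\log\int e^{\sqrt r\,g\cdot x'+r\,x\cdot x'-rd/2}\,dx'\ \to\ \Lambda(r)=\frac{r-\log(1+r)}2.\tag{18}$$
For $q\in[0,1]$, put $r=\alpha\xi'(q)$, $b=rq-\alpha\xi(q)$ and $V(q)=\Lambda(r)-b/2$. By convexity,
$$\alpha\xi(s)\ge rs-b\qquad(-1\le s\le1),\tag{19}$$
with equality only at $s=q$. Also $2\Lambda(r)=\max_{0\le s<1}\{rs+s+\log(1-s)\}$. These two facts show that $q_*$ is the unique maximizer of $V$.

*Lower bound.* Give the Gaussian model signal-to-noise ratio $s\in[0,1]$, and add the observation $\sqrt{(1-s)r}\,x+g$. By the I-MMSE identity, the expected log-partition function has derivative $\frac12\mathbb E[K(x,x')-r\,x\cdot x']$ in $s$, where $x'$ is a posterior sample. By (19), this is at least $-d(b/2+o(1))$. Taking $q=q_*$ and using (18) gives $\mathbb E\log\mathcal Z\ge d(V(q_*)-o(1))$.

*Upper bound.* We use Kahane's comparison. If two covariances satisfy $K\ge K'-\Delta$ pointwise, then for every finite measure,
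$$\mathbb E\log\int e^{\mathcal H-\operatorname{Var}\mathcal H/2}\le\mathbb E\log\int e^{\mathcal H'-\operatorname{Var}\mathcal H'/2}+\Delta/2.$$
Let $I$ be an interval containing $q$ or $-q$, and take $\mathcal H'=\sqrt r\,g\cdot x'$. By (18), (19) and the evenness of $\xi$,
$$\tfrac1d\,\mathbb E[\log\mathcal Z_I\mid x]\le\alpha\xi(q)+\tfrac b2+\Lambda(r)-rq+O(|I|)+o(1)=V(q)+O(|I|)+o(1).$$

The same comparison and rotation invariance show that $\mathbb E[\log\mathcal Z\mid x]$ varies by only $o(d)$ with $x$. Given $x$, each $\log\mathcal Z_I$ is $O(\sqrt d)$-Lipschitz in the standardized noise, so deviations of order $d$ are exponentially unlikely. Covering $\{s:||s|-q_*|>\epsilon\}$ by finitely many short intervals proves the lemma. ∎

*Proof of Theorem 3.5.* **Transfer.** Let $x=\sqrt d\,x_n/|x_n|$. We claim that any event with exponentially small probability in the Gaussian model has probability $o(1)$ in the true model.

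By Markov's inequality, its conditional probability in the Gaussian model is exponentially small for most $x$. Next, $\mathbb E\|\theta-\bar\theta_{x_n}\|_F^2=O(pd/n)$, so Lemma C.1 gives $|\theta-\bar\theta_x|_*^2=o_{\mathbb P}(d)$. By Cauchy–Schwarz, the event is still exponentially unlikely under $\mathcal N(\theta,\Sigma)$. Finally, Lemma A.4 and $nm\ge d^{2+c}$ give a relative entropy $o(d)$. The claim follows from the inequality
$$\pi(E)\le\frac{\mathrm{KL}(\pi\|\pi')+\log2}{\log(1/\pi'(E))}.$$

If $\alpha=0$, the same argument applies with $\mathcal N(0,\Sigma)$. Under that law $\hat x$ is independent of $x$, and the theorem follows. Now let $\alpha>0$.

**No estimator exceeds $q_*$.** Fix $\epsilon>0$. In the Gaussian model, let $\rho$ be the posterior mass of $\{x':R(\hat x,x')^2>q_*+3\epsilon\}$. Draw a fixed number $k>1/\epsilon$ of independent posterior samples, and normalize them. If all lie in this set, then a signed average of them has squared norm above $q_*+3\epsilon$. Some pair then has $|R|>q_*+\epsilon$.

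Each pair has the law of $(x,x')$ in Lemma D.1. Hence $(\mathbb E\rho)^k\le\mathbb E\rho^k\le k^2e^{-cd}$. The success probability $\mathbb E\rho$ is exponentially small, and the transfer applies.

**Some estimator attains $q_*$.** We may assume $q_*>0$. Draw $k$ normalized samples from the Gaussian-model posterior at the observed $Y$. By Lemma D.1 and the transfer, with probability tending to one, all overlaps among these samples and $x$ are within $\epsilon$ of $\pm q_*$.

We align the signs by an argument from the theory of equiangular lines (Balla et al., 2018). At most $1+2/q_*$ unit vectors can have pairwise overlaps below $-q_*/2$. So for any $s$ and large enough $k$, Ramsey's theorem gives $s$ samples whose pairwise overlaps are within $\epsilon$ of $+q_*$. Let $\hat x$ be their normalized average.

Split these samples by the sign of their overlap with $x$, into classes of sizes $s_+$ and $s_-$. If both are nonempty, the difference of the class averages has squared norm at most $1/s_++1/s_-+4\epsilon$. Its inner product with $x/|x|$ is at least $2(q_*-\epsilon)$. For small $\epsilon$, this forces $\min(s_+,s_-)\le1/q_*^2$. Therefore $R(\hat x,x)^2\ge q_*-O(\epsilon+1/s)$. Let $\epsilon\to0$ and $s\to\infty$ slowly with $d$. ∎

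*Proof of Proposition 3.6.* For part 1 we use a Fisher information bound, as in Guo et al. (2022). Fix the noise of the last point as in Section A.2. Varying the coordinate $\iota$ of $x=x_n$ gives a path that satisfies (10) with $b=m\eta=\sqrt{md/n}$, uniformly in $x$. By Lemma A.2, for bounded $f$,
$$\partial_{x_\iota}\mathbb E_Z[\kappa f(Y)]=\mathbb E_Z[f(Y)\mathcal S_\iota],\qquad\|\mathcal S_\iota\|_{L^2}\prec b,$$
where $\mathcal S_\iota=\nabla^*(\kappa u)+\partial_{x_\iota}\kappa$. Gaussian integration by parts in $x$ then gives
$$\mathbb E[\kappa(x\cdot\hat x)^2]=\mathbb E\kappa+\mathbb E[(x\cdot\hat x)(\mathcal S\cdot\hat x)]\le1+d^{1+o(1)}b=o(d).$$
Since $1-\kappa$ is negligible, part 1 follows.

For part 2, take the top left singular vector of $Y$. Computing $B_*$ and $\bar H$ requires only Gaussian integrals in at most two dimensions, to inverse polynomial accuracy. By Lemma C.1 and $\mathbb E\|\theta-\bar\theta_x\|_F^2=O(\tau/m)$, we have
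$$\theta=xb_x^T+o_{\mathbb P}(\sqrt\tau),\qquad|x||b_x|\asymp\sqrt\tau\ge d^{(1+c)/2}.$$
Lemma A.1 gives $\|\Xi\|\prec\sqrt d$ and $\|G-I\|\prec\eta+d/n$. Hence $\|Y-xb_x^T\|=o_{\mathbb P}(\sqrt\tau)$, and Wedin's perturbation theorem gives $R(\hat x,x)^2\to1$ in probability. ∎
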